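# On the joint null law of Azadkia–Chatterjee's coefficients and the noise selected by FOCI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Drton and Han showed that, under independence, Azadkia–Chatterjee's conditional dependence coefficient is asymptotically normal, with a variance that splits into two dimension-dependent terms. We ask how the coefficients of all subsets of $p$ predictors behave jointly, and what this implies for the selection algorithm FOCI. For absolutely continuous predictors, however correlated, the unconditional coefficients are asymptotically independent and the conditional ones are their increments. The output of FOCI is close in total variation to a greedy walk on independent Gaussian variables, and $p$ may grow faster than any power of the sample size. The length of the walk is governed by how the variance changes with the dimension, which we determine. For a continuous response, FOCI selects
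$$\frac{2\log\log p-\log\log\log p}{\log(4/3)}+O_{\mathrm P}(1)$$
pure noise variables, with an explicit asymptotic distribution. With ties there is a phase transition. For a binary response with class proportions 1:9, FOCI selects exactly one noise variable if the rare class is coded as 1, and follows the formula above if it is coded as 0.

**Keywords:** conditional dependence, nearest neighbor graphs, variable selection, high-dimensional Gaussian approximation, extreme values.

## 1 Introduction

Measures of conditional dependence are often computed for many sets of variables and then compared. This was the purpose for which Azadkia and Chatterjee (2021) introduced their coefficient. Their algorithm FOCI (feature ordering by conditional independence) repeatedly adds the predictor with the largest conditional coefficient, and stops when no coefficient is positive. They proved that the selected set is sufficient with high probability, and asked whether it is also small (see the end of their Section 6). Extensions of the algorithm include Huang, Deb and Sen (2022) and Ansari and Fuchs (2022).

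The distribution of a single coefficient is by now well understood. Building on Deb, Ghosal and Sen (2020), Shi, Drton and Han (2024) considered a continuous response independent of the predictors. They found that the unconditional coefficient of $d$ predictors has asymptotic variance
$$\sigma_d^2=\tfrac25+\tfrac25\mathfrak q_d+\tfrac45\mathfrak o_d,\tag{1.1}$$
where $\mathfrak q_d$ and $\mathfrak o_d$ count mutual and shared nearest neighbors. The conditional coefficient of $d'$ further predictors has asymptotic variance $\sigma_d^2+\sigma_{d+d'}^2$. Later work covers manifold data (Han and Huang, 2024), general responses (Huang, Li and Wang, 2025), and general dependence (Lin and Han, 2022; Gao, Han and Li, 2026).

We study two questions raised by these formulas. The variances add as if the two sets of predictors contributed independent noise. Does this hold for all subsets at once? And since FOCI compares coefficients of different dimensions, does the dependence of (1.1) on $d$ affect what it selects? For a response independent of all predictors, we obtain the following answers.

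1. The coefficients of all subsets are asymptotically independent Gaussian variables (Theorem 3.1).
2. The variance (1.1) increases strictly with $d$, and its distance from the limit $7/5$ has exact order $d^{-1/2}(3/4)^{d/2}$ (Theorem 3.2).
3. The ordered output of FOCI has an asymptotic law that does not depend on the distribution of the predictors, also when $p$ is much larger than $n$ (Theorem 4.1).
4. The number of selected variables either grows like $\log\log p$ or stays bounded, according to which side of a threshold one functional of the law of the response falls on (Theorem 5.1).

The last result answers the question of Azadkia and Chatterjee under the global null. Its mechanism is as follows. The best of $p$ candidates of dimension $d$ scores about $\sigma_d\sqrt{2\log p}$, so a larger model wins merely because its coefficient is noisier. This continues until $\sigma_{d+1}-\sigma_d$ has fallen to order $1/\log p$.

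Greedy walks on independent random variables are well known in evolutionary biology. Orr (2003) found the limiting mean length $e-1$ in the identically distributed case, and Park, Neidhart and Krug (2016) treated a linear trend. To our knowledge, neither the link with FOCI nor a null law for its output has been given before.

Section 2 recalls the coefficients and the algorithm. Section 3 gives the joint limit and the results on nearest neighbor graphs. Sections 4 and 5 treat FOCI, and Section 6 lists what remains open. Theorem 4.1 is proved in Section 7, and all other proofs are in the appendix.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. For $S\subseteq[p]$, $\mathbf x_S$ is the corresponding subvector of $\mathbf x$, and $\mathbf e_j$ is the $j$th unit vector. Lebesgue measure is $\lambda$, the ball with center $\mathbf w$ and radius $t$ is $B(\mathbf w,t)$, and $\mathrm{TV}$ is the total variation distance between laws. Throughout, $\rho:=\sqrt3/2$.

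## 2 Dependence coefficients and variable selection

Let $(\mathbf X_i,Y_i)$, $i\in[n]$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$, and let $\mathcal F_n$ be the $\sigma$-field generated by $\mathbf X_1,\dots,\mathbf X_n$. The following assumption is in force throughout.

**Assumption 2.1.** The vector $\mathbf X$ is absolutely continuous and independent of $Y$. The distribution function $F$ of $Y$ does not depend on $n$, and $Y$ is not a.s. constant.

### 2.1 The coefficients

Let $R_i=\#\{j:Y_j\le Y_i\}$ and $L_i=\#\{j:Y_j\ge Y_i\}$. For nonempty $S\subseteq[p]$, let $N_S(i)$ index the Euclidean nearest neighbor of observation $i$ in the coordinates $S$. The unconditional coefficient is
$$\xi_n(S):=\frac{\sum_i\{n(R_i\wedge R_{N_S(i)})-L_i^2\}}{\sum_iL_i(n-L_i)},$$
with $0/0:=0$ and $\xi_n(\emptyset):=0$. For disjoint nonempty $S,T$, the conditional coefficient is
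$$\xi_n(T\mid S):=\frac{\sum_i(R_i\wedge R_{N_{S\cup T}(i)}-R_i\wedge R_{N_S(i)})}{\sum_i(R_i-R_i\wedge R_{N_S(i)})}=\frac{\xi_n(S\cup T)-\xi_n(S)}{1-\xi_n(S)}.\tag{2.1}$$
The second equality uses $\sum_iL_i=\sum_iR_i$. We also put $\xi_n(T\mid\emptyset):=\xi_n(T)$.

### 2.2 FOCI as a greedy walk

Consider an array $x=(x_S)_{S\subseteq[p]}$ with $x_\emptyset=0$. Starting from $S_0=\emptyset$, let $S_k=S_{k-1}\cup\{j_k\}$, where $j_k\notin S_{k-1}$ maximizes $x_{S_{k-1}\cup\{j\}}$. Ties are broken arbitrarily. Let $K$ be the first $k$ with $x_{S_{k+1}}\le x_{S_k}$, or $K=p$ if there is none. Put $\mathcal A(x):=(j_1,\dots,j_K)$.

By (2.1), the ordered list selected by FOCI is $\widehat J:=\mathcal A(\xi_n)$, where the algorithm is understood to stop if the denominator in (2.1) vanishes. We write $\widehat K$ for the length of $\widehat J$.

## 3 Joint asymptotic normality under independence

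The constant $\mathfrak q_d$ is the volume of a unit ball in $\mathbb R^d$, divided by that of the union of two unit balls with centers at distance one. The second constant is
$$\mathfrak o_d:=\iint_{\max(\|\mathbf w_1\|,\|\mathbf w_2\|)<\|\mathbf w_1-\mathbf w_2\|}\exp\big[-\lambda\{B(\mathbf w_1,\|\mathbf w_1\|)\cup B(\mathbf w_2,\|\mathbf w_2\|)\}\big]\,d\mathbf w_1d\mathbf w_2 .$$

The law of $Y$ enters through the Hoeffding decomposition
$$F(y\wedge y')=\mathrm EF(Y_1\wedge Y_2)+g(y)+g(y')+h(y,y'),\tag{3.1}$$
in which $\mathrm Eg(Y)=0$ and
$$h(y,y')=\int\{\mathbb 1(y\ge t)-\mathrm P(Y\ge t)\}\{\mathbb 1(y'\ge t)-\mathrm P(Y\ge t)\}\,dF(t).$$
Define the positive numbers
$$\gamma_0:=\mathrm Eh(Y,Y),\qquad\gamma_1:=\mathrm Eg(Y)^2,\qquad\gamma_2:=\mathrm Eh(Y_1,Y_2)^2,\qquad r:=\gamma_1/\gamma_2,$$
and set
$$\sigma_d^2:=\gamma_0^{-2}\gamma_2\,(1+\mathfrak q_d+r\,\mathfrak o_d).\tag{3.2}$$
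For continuous $Y$ we have $(\gamma_0,\gamma_1,\gamma_2)=(1/6,1/45,1/90)$. Then $r=2$ and (3.2) reduces to (1.1).

Let $G=(G_S)_{S\subseteq[p]}$ have independent entries $G_S\sim N(0,\sigma_{|S|}^2)$, with $G_\emptyset=0$.

**Theorem 3.1 (Joint asymptotic normality).** If $p$ and the law of $\mathbf X$ are fixed, then
$$\big(\sqrt n\,\xi_n(S)\big)_{S\subseteq[p]}\xrightarrow{\ d\ }G.$$
Consequently $\sqrt n\,\xi_n(T\mid S)\xrightarrow{\ d\ }G_{S\cup T}-G_S$, jointly in all disjoint $S$ and $T\neq\emptyset$.

**Remark 3.1.** Both parts of Theorem 3.1 of Shi, Drton and Han (2024) are marginals of this limit. Their result for the conditional coefficient, like that of Gao, Han and Li (2026), assumes a continuous response and a density that is continuous on its support. Neither is needed here. For one subset and a general response, $\gamma_1$ and $\gamma_2$ appear in Huang, Li and Wang (2025).

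The independence comes from the graphs. Let $\deg_S(i):=\#\{j:N_S(j)=i\}$ and
$$A_n(S,T):=\frac1n\sum_i\{\deg_S(i)-1\}\{\deg_T(i)-1\},$$
$$B_n(S,T):=\frac1n\sum_i\big[\mathbb 1\{N_T(i)=N_S(i)\}+\mathbb 1\{N_T(N_S(i))=i\}\big].$$
We measure the regularity of $\mathbf X$ by
$$\omega(t):=\max_j\sup_{|u|\le t}\mathrm{TV}(\mathbf X+u\mathbf e_j,\mathbf X),\qquad\tau(t):=\max_j\mathrm P(|\mathbf e_j^\top\mathbf X|>t).$$
For a fixed absolutely continuous law, $\omega(0+)=0$ because translation is continuous in $L^1$.

**Lemma 3.1 (Graphs on different coordinates).** Let $1\le D\le p$, $n\ge3$ and $\Lambda:=\lfloor(n-1)^{1/(6D)}\rfloor$. Let $\eta$ be the maximum, over nonempty $S,T$ of size at most $D$, of
$$|A_n(S,T)-\mathfrak o_{|S|}\mathbb 1(S=T)|+|B_n(S,T)-(1+\mathfrak q_{|S|})\mathbb 1(S=T)|.$$
Then, for an absolute constant $C$,
$$\mathrm E\eta\le C^D\Big\{\omega(1/\Lambda)+\tau(\Lambda)+1/\Lambda+\sqrt{\log(2p)/n}\Big\}.$$

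This is a quantitative and uniform version of results of Devroye (1988) and Henze (1987) for $S=T$, and of Shi, Drton and Han (2024, Lemma 7.4) for nested sets.

The two constants in (3.2) move in opposite directions as $d$ grows. The next theorem compares them.

**Theorem 3.2 (Dependence on the dimension).**

(i) For every $d\ge1$, $\;0<\mathfrak q_d-\mathfrak q_{d+1}<2(\mathfrak o_{d+1}-\mathfrak o_d)$. In particular, (1.1) is strictly increasing in $d$.

(ii) With $\mathfrak c:=1+\frac23(\pi/\sqrt3-\log2)$, as $d\to\infty$,
$$\mathfrak q_d-\frac12\sim\frac38\sqrt{\frac8{3\pi d}}\,\rho^d,\qquad1-\mathfrak o_d\sim\mathfrak c\sqrt{\frac8{3\pi d}}\,\rho^d.$$

(iii) Let $r_d:=(\mathfrak q_d-\mathfrak q_{d+1})/(\mathfrak o_{d+1}-\mathfrak o_d)$ and $r_*:=\sup_dr_d$. Then $1/5<r_1\le r_*<2$.

By (3.2), $\sigma_{d+1}-\sigma_d$ has the sign of $r-r_d$.

**Remark 3.2.** The limits $1/2$ and $1$ are classical; see Newman, Rinott and Tversky (1983) and Schilling (1986). Han and Huang (2024) showed that $\mathfrak q_d$ decreases and that $\sup_d\mathfrak o_d<2$. Yao (2014) obtained the faster rate $d^{-1/2}\{4/(3\sqrt3)\}^d$ in a related problem with two Poisson processes. The Monte Carlo values of $\mathfrak o_d$ in Gao, Han and Li (2026, Table 1) suggest $r_*\approx0.38$. We do not use them.

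## 4 Null behavior of FOCI: The selected list

We allow $p$ and the law of $\mathbf X$ to vary with $n$ as follows.

**Assumption 4.1.**

(i) $p\to\infty$ and $\log\log p=o(\sqrt{\log n})$.

(ii) There are fixed $L>0$ and $s\in(0,1]$ such that $\omega(t)\le Lt^s$ and $\tau(t)\le Lt^{-s}$ for all $t>0$.

Part (i) permits $p\approx\exp\{(\log n)^a\}$ for every $a>0$.

**Example 4.1.** Part (ii) holds for $\mathbf X\sim N(0,\Sigma)$ if the diagonals of $\Sigma$ and $\Sigma^{-1}$ are bounded, since $\omega(t)\le t\max_j(\Sigma^{-1})_{jj}^{1/2}$. This includes equicorrelation $0.99$. It also holds for independent coordinates with a common uniform, exponential or Cauchy law.

The walk on $G$ is easy to describe, because its $k$th step inspects only sets of size $k$. The order $(j_1,\dots,j_p)$ is a uniform permutation. It is independent of the values $M_k:=G_{S_k}$, which are themselves independent. The length $K_p$ of $\mathcal A(G)$ therefore satisfies
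$$\mathrm P(K_p\ge k)=\mathrm P(0<M_1<\dots<M_k),\qquad\mathrm P(M_k\le t)=\Phi(t/\sigma_k)^{p-k+1},\tag{4.1}$$
where $\Phi$ is the standard normal distribution function.

**Theorem 4.1 (Null law of FOCI).** Suppose that $p$ and the law of $\mathbf X$ are fixed, or that Assumption 4.1 holds. Then
$$\mathrm E\sup_{\mathcal E}\big|\mathrm P(\widehat J\in\mathcal E\mid\mathcal F_n)-\mathrm P(\mathcal A(G)\in\mathcal E)\big|\longrightarrow0,$$
where $\mathcal E$ ranges over all collections of ordered lists.

**Remark 4.1.** Given its size, the selected set is thus asymptotically uniform, whatever the correlations among the predictors. For fixed $p$, FOCI returns the empty set with limiting probability only $2^{-p}$. Since the statement is conditional on $\mathcal F_n$, it also describes FOCI when the response is redrawn with the predictors held fixed, as in a conditional randomization test.

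## 5 Null behavior of FOCI: The number of selected variables

For $r>r_*$, define
$$\kappa:=\frac{\mathfrak cr-3/8}{r+3/2}\sqrt{\frac8{3\pi}} .$$
This is positive, since $r_*\ge\lim_dr_d=3/(8\mathfrak c)$ by Theorem 3.2(ii). Let $m_p>0$ be the unique solution of $\kappa\,m^{-1/2}\rho^m\log p=1$, and let
$$H(x):=\prod_{j=0}^\infty\frac{\exp(-\rho^{x-j})}{\sum_{i\ge j}\exp(-\rho^{x-i})},\qquad x\in\mathbb R.$$
The function $H$ decreases continuously from $1$ to $0$.

**Theorem 5.1 (Number of noise variables).** Let Assumption 4.1 hold.

(i) If $r>r_*$, in particular if $Y$ is continuous, then
$$\sup_{k\in\{0,1,2,\dots\}}\big|\mathrm P(\widehat K\ge k)-H(k-m_p)\big|\longrightarrow0 .$$
Hence
$$\widehat K=\frac{2\log\log p-\log\log\log p}{\log(4/3)}+O_{\mathrm P}(1).\tag{5.1}$$

(ii) If $r<r_*$, let $d_0:=\min\{d:r_d>r\}$. Then $\mathrm P(1\le\widehat K\le d_0)\to1$. If $r$ is none of $r_1,\dots,r_{d_0-1}$, then $\mathrm P(\widehat K=d_0)\to1$.

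If $Y\in\{0,1\}$ and $\mathrm P(Y=1)=\vartheta$, then $F(y\wedge y')=1-\vartheta+\vartheta yy'$, which gives $r=\vartheta/(1-\vartheta)$. Theorem 3.2(iii) now shows that both cases occur.

**Corollary 5.1 (Binary responses).** Let Assumption 4.1 hold. If $\vartheta\le1/6$, then $\mathrm P(\widehat K=1)\to1$. If $\vartheta\ge2/3$, then (5.1) holds.

**Remark 5.1.** The divergence in (5.1) is caused entirely by the unequal variances. For the walk on $\xi_n(S)/\sigma_{|S|}$, the proof of Theorem 4.1 applies after rescaling the coordinates. The first $k$ maxima are then asymptotically exchangeable, and $\mathrm P(\widehat K\ge k)\to1/k!$, the law of Orr (2003).

**Remark 5.2.** The growth in (5.1) is very slow, and the bounded term is not negligible at any realistic $p$. For numerical purposes one should use (4.1).

## 6 Conclusion

Under independence, the Azadkia–Chatterjee coefficients behave like independent Gaussian noise indexed by the subsets of predictors. The constants $\mathfrak q_d$ and $\mathfrak o_d$, which only normalize a single coefficient, decide when FOCI stops.

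Our results do not reach $p$ as large as $\exp(n^a)$. We expect, but have not proved, that a restriction like Assumption 4.1(i) is necessary. The reason is that finite-sample effects of order $n^{-c/d}$ should overtake the variance increments once $d$ exceeds a multiple of $\sqrt{\log n}$. The exact value of $r_*$ also remains open.

## 7 Proof of Theorem 4.1

Fix $1\le D\le p$ and let $\mathcal S$ be the family of nonempty sets of size at most $D$, so that $|\mathcal S|\le p^D$. Put $\ell:=\log(3Dp)$. Let $\mathcal A_D(x)$ be the list $\mathcal A(x)$ cut off after $D$ entries. It depends only on $(x_S)_{S\in\mathcal S}$.

Here and in the appendix, $C\ge2$ may change from line to line and depends at most on $F$, $L$ and $s$. Powers of $D$ are absorbed into $C^D$. The smoothing and interpolation below follow Chernozhukov, Chetverikov and Kato (2013).

**Step I: Smooth functions.** Define
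$$Z_S:=\frac1{\gamma_0n^{5/2}}\sum_i\{n(R_i\wedge R_{N_S(i)})-L_i^2\},$$
$$W_S:=\frac1{\gamma_0\sqrt n}\sum_i\big[\{\deg_S(i)-1\}g(Y_i)+h(Y_i,Y_{N_S(i)})\big].$$
The denominator of $\xi_n(S)$ does not depend on $S$, so $\widehat J=\mathcal A(Z)$. The first lemma is a uniform version of the Hájek representation of Deb, Ghosal and Sen (2020).

**Lemma 7.1.** Given $\mathcal F_n$, with probability at least $1-Cn^{-1/3}$,
$$\max_{S\in\mathcal S}|Z_S-W_S|\le\epsilon_n:=C^Dn^{-1/6}\log(np).$$

For $\Psi:\mathbb R^{\mathcal S}\to\mathbb R$, let $\|\Psi\|_{(m)}$ be the supremum over $x$ of the sum of the absolute values of all $|\mathcal S|^m$ partial derivatives of order $m$ at $x$.

**Lemma 7.2.** If $\Psi$ is smooth with bounded derivatives up to order three, then
$$|\mathrm E\{\Psi(W)\mid\mathcal F_n\}-\mathrm E\Psi(G)|\le C^D\Big\{\|\Psi\|_{(2)}\big(\eta+\sqrt{\ell/n}\big)+\|\Psi\|_{(3)}n^{-1/2}\Big\}.$$

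**Step II: Smoothing the walk.** An event about $\mathcal A_D$ may be a union of about $p^D$ polytopes. These are disjoint, so we can smooth them from the inside at no cost in their number.

Let $J=(j_1,\dots,j_m)$ be a list with $0\le m\le D$ and initial sets $S_0,\dots,S_m$. Consider the inequalities
$$x_{S_{k-1}}<x_{S_k},\qquad x_{S_{k-1}\cup\{j\}}<x_{S_k}\qquad(1\le k\le m,\ j\notin S_k),$$
together with $x_{S_m\cup\{j\}}<x_{S_m}$ for $j\notin S_m$ if $m<D$. Write them as $x_S<x_T$ for $(S,T)\in\mathcal C_J$. There are at most $Dp$ of them, and together they force $\mathcal A_D(x)=J$.

For $\delta>0$ and $\beta:=\ell/\delta$, put
$$u_J(x):=\max_{\mathcal C_J}(x_S-x_T),\qquad v_J(x):=\beta^{-1}\log\sum_{\mathcal C_J}e^{\beta(x_S-x_T)}.$$
Then $u_J\le v_J\le u_J+\delta$, and differentiation gives $\|v_J\|_{(k)}\le C\beta^{k-1}$ for $k=1,2,3$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. The function $\Psi_J:=\varphi(v_J/\delta)$ satisfies
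$$\mathbb 1(u_J\le-3\delta)\le\Psi_J\le\mathbb 1(u_J\le-\delta),\qquad\|\Psi_J\|_{(k)}\le C\ell^{k-1}\delta^{-k}.\tag{7.1}$$
The closed sets $\{u_J\le-\delta\}$ are pairwise disjoint. For any collection $\mathcal E$ of such lists, the sum $\Psi:=\sum_{J\in\mathcal E}\Psi_J$ therefore takes values in $[0,1]$ and obeys the same derivative bounds.

Suppose that $\epsilon_n<\delta/2$. On the event of Lemma 7.1, $\Psi(W)>0$ implies $\mathcal A_D(Z)\in\mathcal E$. Hence
$$\mathrm P(\mathcal A_D(Z)\in\mathcal E\mid\mathcal F_n)\ge\mathrm E\{\Psi(W)\mid\mathcal F_n\}-Cn^{-1/3}.\tag{7.2}$$

**Step III: Near ties.** Put $M_0=0$. By (7.1), $\Psi(G)=1$ on the event $\mathcal A_D(G)\in\mathcal E$, unless for some $k\le D$ the value $M_k$ is within $3\delta$ of $M_{k-1}$ or of the runner-up in step $k$.

The standard normal hazard rate at $t$ is at most $1+t_+$. For $m\le p$ independent standard normal variables, this has two consequences.

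- The density of their maximum is at most $1+\sqrt{2\log p}$. For $t\le\sqrt{2\log p}$ use $m(1-\Phi)\Phi^{m-1}\le1$, and for larger $t$ use $m\Phi'(t)\le1$.
- Given that the runner-up equals $t$, the maximum is a normal variable conditioned to exceed $t$. The gap is then below $\varepsilon$ with probability at most $\varepsilon(1+t_++\varepsilon)$, and the mean of $t_+$ is at most $\sqrt{2\log(2p)}$.

The $M_k$ are independent and $\inf_k\sigma_k>0$. Thus, for $\delta\le1$,
$$\mathrm E\Psi(G)\ge\mathrm P(\mathcal A_D(G)\in\mathcal E)-CD\delta\sqrt\ell.$$
Combine this with (7.2) and Lemma 7.2, and apply the result to both $\mathcal E$ and its complement. For $2\epsilon_n<\delta\le1$ we get
$$\sup_{\mathcal E}\big|\mathrm P(\mathcal A_D(Z)\in\mathcal E\mid\mathcal F_n)-\mathrm P(\mathcal A_D(G)\in\mathcal E)\big|\le C^D\Big\{\delta\sqrt\ell+\frac{\ell\,(\eta+\sqrt{\ell/n})}{\delta^2}+\frac{\ell^2}{\delta^3\sqrt n}+n^{-1/3}\Big\}.\tag{7.3}$$

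**Step IV: Choice of $D$ and $\delta$.** For a fixed law, take $D=p$. Lemma 3.1 gives $\mathrm E\eta\to0$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

Under Assumption 4.1, take $D=\lceil8\log\log p\rceil$. Then $\ell\le C^D$ and $D^2=o(\log n)$. So $(\log\Lambda)/D\to\infty$, and $C^D\Lambda^{-a}\to0$ for all fixed $C$ and $a>0$. Lemma 3.1 gives $\mathrm E\eta\le C^D\Lambda^{-s}$.

Choose $\delta=\Lambda^{-s/4}$. Since $\Lambda\le n^{1/6}$, we have $\delta\ge n^{-1/24}>2\epsilon_n$ for large $n$, and the expectation of (7.3) tends to zero. It remains to remove the truncation.

**Lemma 7.3.** As $p\to\infty$, $\;\mathrm P(K_p\ge\lceil8\log\log p\rceil)\to0$.

By (7.3), also $\mathrm P(\widehat K\ge D)\to0$. Both truncated lists therefore equal the full lists with probability tending to one. ∎

## Appendix A: Proofs

We use the bounded differences inequality in the following form. Consider $m$ functions of $O(n)$ independent variables, each of which changes a.s. by at most $c/n$ when one variable is resampled. Their largest deviation from their means has expectation $O(c\sqrt{\log(2m)/n})$, and is $O(c\sqrt{\log(mn)/n})$ with probability at least $1-1/n$.

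### A.1 Proofs for Section 3

#### A.1.1 Proof of Theorem 3.1

Take $D=p$. Lemma 3.1 and Lemma 7.2, applied to sines and cosines of linear forms, give $W\to G$ in distribution. By Lemma 7.1 the same holds for $Z$. Finally, $n^{-3}\sum_iL_i(n-L_i)\to\gamma_0$ a.s., by the Glivenko–Cantelli theorem and the law of large numbers. The second assertion follows from (2.1). ∎

#### A.1.2 Proof of Lemma 3.1

**Step I: Stability.** We use the cone argument of Stone (1977). A maximal $1/4$-separated subset of the unit sphere of $\mathbb R^d$ has at most $9^d$ points. The directions within $1/4$ of these points generate congruent cones that cover $\mathbb R^d$. If $\mathbf y,\mathbf z$ lie in the same cone and $0<\|\mathbf z\|\le\|\mathbf y\|$, then $\|\mathbf y-\mathbf z\|<\|\mathbf y\|$. So all in-degrees are at most $\Delta:=9^D$.

Suppose two samples without distance ties differ in $k$ observations. Then $N_S(i)$ can differ only if $i$, its old neighbor or its new neighbor is among these $k$. This concerns at most $k(1+2\Delta)$ indices. Hence
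$$A_n(S,T)\text{ and }B_n(S,T)\text{ change by at most }C\Delta^2k/n.\tag{A.1}$$
By bounded differences, it remains to approximate $\mathrm EA_n(S,T)$ and $\mathrm EB_n(S,T)$ for fixed $S,T$. We may assume $\Lambda\ge2\sqrt D$, since the claim is otherwise trivial.

**Step II: Reduction to a histogram.** Discard the coordinates outside $S\cup T$. Average the density over the cells of the grid of mesh $1/\Lambda$, and call the resulting law $\mu$.

Averaging in one coordinate moves the original law by at most $2\omega(1/\Lambda)$ in total variation, and each averaging is an $L^1$ contraction. The total distance is therefore at most $4D\omega(1/\Lambda)$. By maximal coupling of each observation and (A.1), we may sample from $\mu$ at a cost of $C^D\omega(1/\Lambda)$.

Let $f_S,f_T$ be the marginal densities of $\mu$. Call $\mathbf x$ *good* if

- each coordinate lies in $[-\Lambda,\Lambda]$ and is more than $\Lambda^{-2}$ away from $\Lambda^{-1}\mathbb Z$;
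- $f_S(\mathbf x_S)\ge\Lambda^{-1}(2\Lambda)^{-|S|}$, and likewise for $T$.

The remaining points have mass at most $2D\tau(\Lambda)+(4D+2)/\Lambda$. By exchangeability, it suffices to study the summands with $i=1$, given $\mathbf X_1=\mathbf x$ for a good $\mathbf x$.

**Step III: Local Poisson approximation.** With $d=|S|$, define $t_S$ by
$$(n-1)f_S(\mathbf x_S)\,\lambda\{B(\mathbf x_S,t_S)\}=\Lambda.$$
The unit ball has volume at least $(2/\sqrt d)^d$, and $n-1\ge\Lambda^{6D}$. Hence $t_S\le\sqrt D\Lambda^{-3}\le\Lambda^{-2}/2$, so $f_S$ is constant on $B(\mathbf x_S,2t_S)$. The cylinder $\mathcal Z_S:=\{\mathbf y:\|\mathbf y_S-\mathbf x_S\|\le2t_S\}$ thus satisfies $(n-1)\mu(\mathcal Z_S)=2^d\Lambda$. Define $t_T$ and $\mathcal Z_T$ in the same way.

Let $\Pi$ be a Poisson process with intensity $(n-1)\mu$. By Le Cam's bound for the binomial distribution, we can couple it to agree with $\{\mathbf X_2,\dots,\mathbf X_n\}$ on $\mathcal Z_S\cup\mathcal Z_T$, except with probability at most $(n-1)\mu(\mathcal Z_S\cup\mathcal Z_T)^2\le C^D/\Lambda$.

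The projection of $\Pi\cap\mathcal Z_S$ onto the coordinates $S$ is a homogeneous Poisson process on a ball. Except with probability at most $\Delta e^{-\Lambda/\Delta}\le\Delta^2/\Lambda$, each cone with apex $\mathbf x_S$ contains one of its points within distance $t_S$. On that event, all points adjacent to $\mathbf x_S$ in the graph lie within $t_S$, and all edges at $\mathbf x_S$ are determined by the points in $\mathcal Z_S$. The same holds for $T$.

So, except with probability $C^D/\Lambda$, the edges at vertex 1 in each graph agree with those at the origin, added to a homogeneous Poisson process on the whole space. By the Mecke formula, the in-degree of the origin has mean $1$ and second factorial moment $\mathfrak o_d$, hence variance $\mathfrak o_d$. The origin belongs to a mutual pair with probability $\mathfrak q_d$. All summands are bounded by $\Delta^2$, so this settles the case $S=T$.

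**Step IV: Different sets.** Suppose $j\in T\setminus S$; the case $j\in S\setminus T$ is symmetric. Under $\mu$, the conditional density of coordinate $j$ given the others is at most $\Lambda$. Therefore
$$(n-1)\mu(\mathcal Z_S\cap\mathcal Z_T)\le2^D\Lambda\cdot4t_T\Lambda\le C^D/\Lambda.$$
Except with probability $C^D/\Lambda$, no point is then adjacent to vertex 1 in both graphs, and the summand of $B_n$ vanishes.

For $A_n$, take $\Pi\cap\mathcal Z_T$ and replace its part in $\mathcal Z_S$ by an independent copy. This preserves its law and makes it independent of $\Pi\cap\mathcal Z_S$. It changes the process with probability at most $C^D/\Lambda$. Hence, up to that probability, $\deg_S(1)$ and $\deg_T(1)$ agree with two independent variables that have mean one and are bounded by $\Delta$. The summand of $A_n$ therefore has mean at most $C^D/\Lambda$ in absolute value. ∎

#### A.1.3 Proof of Theorem 3.2

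**Step I: A decomposition.** Directly, $\mathfrak q_1=2/3$ and $\mathfrak o_1=1/2$. Let $w_d:=\int_0^\pi\sin^d\theta\,d\theta$. This sequence is log-convex, and $w_{d+1}=\frac d{d+1}w_{d-1}$.

For $d\ge2$, the angle between two independent uniform directions in $\mathbb R^d$ has density $f_d(\theta):=\sin^{d-2}\theta/w_{d-2}$. Put $a_d:=\int_0^{\pi/3}f_d$. A cap of half-angle $\pi/3$ occupies the fraction $a_{d+2}$ of a ball in $\mathbb R^d$. So, for $d\ge1$,
$$\mathfrak q_d=\frac1{2-2a_{d+2}},\qquad\tfrac12(\mathfrak q_d-\mathfrak q_{d+1})=\mathfrak q_d\mathfrak q_{d+1}(a_{d+2}-a_{d+3}).\tag{A.2}$$

Project a uniform direction onto a plane. The polar angle is uniform and independent of the length, which exceeds $x<1$ with probability $(1-x^2)^{(d-2)/2}$. Hence
$$a_d=\frac1\pi\int_0^{\pi/3}\zeta(\phi)^{d-2}d\phi,\qquad\zeta(\phi):=\Big(1-\frac1{4\cos^2\phi}\Big)^{1/2}\le\rho.$$
This gives
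$$a_d-a_{d+1}\ge\tfrac43(a_{d+2}-a_{d+3}),\qquad a_d-a_{d+1}\ge(1-\rho)a_d>0.\tag{A.3}$$
In particular, $\mathfrak q_d>\mathfrak q_{d+1}$.

In the integral defining $\mathfrak o_d$, call the larger ball $B_1$ and the smaller $B_2$. Let $u:=\lambda(B_2)/\lambda(B_1)$, let $\theta$ be the angle between the centers, and put
$$\chi_d(u,\theta):=\frac{\lambda(B_1\cap B_2)}{\lambda(B_1)+\lambda(B_2)}.$$
The constraint becomes $(u,\theta)\in\Omega_d:=\{2\cos\theta<u^{1/d}\}$. Let $\nu$ be the probability measure on $[0,1]$ with density $2(1+u)^{-2}$. Integrating out $\lambda(B_1)$ gives
$$\mathfrak o_d=\iint_{\Omega_d}(1-\chi_d)^{-2}f_d\,d\theta\,d\nu=1-a_d-e_d+b_d,\tag{A.4}$$
where
$$e_d:=\frac1{w_{d-2}}\int_0^1\frac{t^d}{1+t^d}\Big(1-\frac{t^2}4\Big)^{(d-3)/2}dt,\qquad b_d:=\iint_{\Omega_d}\{(1-\chi_d)^{-2}-1\}f_d\,d\theta\,d\nu.$$
Here $e_d$ is the mass outside $\Omega_d$ with $\pi/3<\theta<\pi/2$, written in terms of $t=2\cos\theta$.

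The ratio of the integrands of $e_{d+1}$ and $e_d$, constants included, is
$$\frac{w_{d-2}}{w_{d-1}}\cdot\frac{t(1+t^d)}{1+t^{d+1}}\sqrt{1-t^2/4}\ \le\ \frac{w_{d-2}}{w_{d-1}}\sqrt{t-t^3/4}\ \le\ \rho\,\frac{w_{d-2}}{w_{d-1}},$$
because the middle factor is at most $2t/(1+t)\le\sqrt t$. Since $\rho w_3/w_4<0.99$, log-convexity yields
$$e_{d+1}\le e_d\qquad(d\ge5).\tag{A.5}$$

**Step II: The overlap term.** The ball $B(\mathbf w,\|\mathbf w\|)$ has radial function $2\langle\cdot,\mathbf w\rangle_+$. Use polar coordinates and project the direction onto the plane of the two centers. With $\alpha:=(\pi-\theta)/2$, this gives
$$\chi_d=\frac1{(1+u)w_d}\int_{-\alpha}^\alpha\min\{\sin^d(\alpha-\psi),\,u\sin^d(\alpha+\psi)\}\,d\psi.\tag{A.6}$$
The constant is fixed by the case $B_1=B_2$.

On $\Omega_d$ we have $\alpha<\pi/3$. Bound the minimum by its first entry for $\psi>0$ and by its second for $\psi<0$. Then
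$$\chi_d\le\frac1{w_d}\int_0^\alpha\sin^d\psi\,d\psi=\frac{\sin^{d+1}\alpha}{w_d}\int_0^1\frac{z^d\,dz}{\sqrt{1-z^2\sin^2\alpha}}\le a_{d+2}\Big(\frac{\sin\alpha}\rho\Big)^{d+1}.\tag{A.7}$$

Next we compare consecutive dimensions. Log-concavity of the sine gives
$$\sin^{d+1}\Big(\alpha\pm\frac d{d+1}\psi\Big)\ge\sin\alpha\,\sin^d(\alpha\pm\psi).$$
Substituting in (A.6) yields $\chi_{d+1}\ge(w_d/w_{d-1})\sin\alpha\cdot\chi_d$. Since $w_dw_{d-2}\ge w_{d-1}^2$, we obtain
$$\chi_{d+1}f_{d+1}\ge y\,\chi_df_d,\qquad y:=\sin\alpha\sin\theta=2v(1-v^2)\le\tfrac89\rho,\qquad v:=\cos\alpha.\tag{A.8}$$

By convexity, $2\chi\le(1-\chi)^{-2}-1\le c_d\chi$ for $0\le\chi\le a_{d+2}$, where $c_d:=2\mathfrak q_d+4\mathfrak q_d^2>2$. As $\Omega_d\subseteq\Omega_{d+1}$, it follows from (A.8) that
$$b_d-b_{d+1}\le\iint_{\Omega_d}(c_d-2y)\chi_df_d\,d\theta\,d\nu.$$
The factor $c_d-2y$ is positive. We may therefore insert (A.7), enlarge the domain to $\alpha<\pi/3$, and change variables to $v$. With $I_k:=\int_{1/2}^1y^k\,dv/v$, the result is
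$$b_d-b_{d+1}\le a_{d+2}T_d,\qquad T_d:=\frac{c_dI_{d-1}-2I_d}{\rho^{d+1}w_{d-2}}.\tag{A.9}$$
In the same way,
$$0\le b_d\le\frac{a_{d+2}\,c_dI_{d-1}}{\rho^{d+1}w_{d-2}}.\tag{A.10}$$

**Step III: Proof of (i).** For $d\ge2$, by (A.4) and (A.9) it suffices to show
$$(a_d-a_{d+1})+(e_d-e_{d+1})>a_{d+2}T_d+\tfrac12(\mathfrak q_d-\mathfrak q_{d+1}).\tag{A.11}$$
All terms are elementary. We have $a_2=1/3$, $a_3=1/4$ and $a_{d+2}=a_d-\rho^{d-1}/(2dw_d)$, and each $I_k$ is the integral of a polynomial. To five decimals,
$$I_1,\dots,I_9=.41667,\ .28125,\ .19797,\ .14238,\ .10376,\ .07628,\ .05643,\ .04194,\ .03129,$$
$$e_2,\dots,e_6=.07376,\ .08218,\ .07719,\ .06884,\ .06008.$$
Together with (A.5), these give the following table, with entries accurate to $10^{-4}$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $a_d-a_{d+1}$ | .0833 | .0545 | .0393 | .0297 | .0231 | .0183 | .0147 |
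| $e_d-e_{d+1}$ | −.0084 | .0050 | .0083 | .0088 | ≥ 0 | ≥ 0 | ≥ 0 |
| $a_{d+2}T_d$ | .0574 | .0462 | .0333 | .0236 | .0168 | .0120 | .0087 |
| $\frac12(\mathfrak q_d-\mathfrak q_{d+1})$ | .0145 | .0101 | .0074 | .0056 | .0043 | .0034 | .0027 |

In each column, (A.11) holds with a margin above $10^{-3}$.

Now let $d\ge9$. From $y\le8\rho/9$ and $c_{d+1}\le c_d$ we get $T_{d+1}\le\frac89(w_{d-2}/w_{d-1})T_d$. Since $w_7/w_8<9/8$, it follows that $T_d\le T_9<0.129<1-\rho$. Also $\mathfrak q_d\mathfrak q_{d+1}<1/3$. So (A.2) and (A.3) give
$$(a_d-a_{d+1})-\tfrac12(\mathfrak q_d-\mathfrak q_{d+1})\ge a_{d+2}-a_{d+3}\ge(1-\rho)a_{d+2}>a_{d+2}T_d.$$
With (A.5), this proves (A.11).

For $d=1$, (A.10) gives $b_2<0.112$, so
$$0.092<\mathfrak o_2-\mathfrak o_1=\tfrac16-e_2+b_2<0.205,\qquad0.045<\mathfrak q_1-\mathfrak q_2<0.046.$$
This completes (i) and shows that $r_1>1/5$.

**Step IV: Proof of (ii) and (iii).** Laplace's method and $w_d\sim\sqrt{2\pi/d}$ give
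$$a_d\sim\frac{2\rho^{d-1}}{dw_{d-2}}\sim\sqrt{\frac8{3\pi d}}\,\rho^d.$$
By (A.2), $\mathfrak q_d-\frac12\sim\frac12a_{d+2}\sim\frac38a_d$. Substituting $z=t^d$ in $e_d$,
$$e_d=\frac{\rho^{d-3}}{dw_{d-2}}\int_0^1\frac{z^{1/d}}{1+z}\Big(\frac{4-z^{2/d}}3\Big)^{(d-3)/2}dz\ \sim\ \frac23a_d\int_0^1\frac{z^{-1/3}}{1+z}\,dz=(\mathfrak c-1)a_d.$$
Dominated convergence applies because $(4-t^2)/3\le t^{-2/3}$. By (A.8) and (A.10), $b_d=O\{\sqrt d\,(8/9)^da_d\}$. Now (A.4) proves (ii).

Taking differences in (ii) gives $r_d\to3/(8\mathfrak c)<2$. Every $r_d$ is below $2$ by (i), so $r_*<2$. ∎

### A.2 Proofs for Section 5

#### A.2.1 Gaussian maxima

Let $b$ solve $1-\Phi(b)=1/p$, so that $b^2\sim2\log p$. The variables $\Gamma_k:=b(M_k/\sigma_k-b)$ are independent. They converge in law to the standard Gumbel distribution, uniformly in $k\le\sqrt p$.

The normal hazard rate at $x$ is at least $x$. For such $k$, large $p$ and $0\le t\le b^2/2$, this gives
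$$\mathrm P(|\Gamma_k|\ge t)\le e^{-t}+\exp(-e^{t/2}/2)\le3e^{-t/2}.\tag{A.12}$$
With $\sigma_\infty:=\lim_k\sigma_k$, we also have
$$b(M_k/\sigma_\infty-b)=(\sigma_k/\sigma_\infty)\Gamma_k-b^2(1-\sigma_k/\sigma_\infty).\tag{A.13}$$

#### A.2.2 Proof of Theorem 5.1

By Theorem 4.1 it suffices to treat $K_p$. For fixed $k$, $M_k/b\to\sigma_k$ in probability. Part (ii) follows from (4.1), since $\sigma_{d+1}-\sigma_d$ has the sign of $r-r_d$.

For (i), put $\lambda_j:=\exp(-\rho^{x-j})$. The $j$th factor of $H(x)$ is $(1+\sum_{i>j}\lambda_i/\lambda_j)^{-1}$. Each ratio $\lambda_i/\lambda_j$ with $i>j$ increases continuously in $x$ from $0$ to $1$, and $\sum_j\sum_{i>j}\lambda_i/\lambda_j<\infty$ for every $x$. The stated properties of $H$ follow by dominated convergence.

**Step I: The walk does not stop early.** By Theorem 3.2, $\sigma_k$ is strictly increasing and
$$1-\sigma_k/\sigma_\infty\sim\tfrac12\kappa k^{-1/2}\rho^k.\tag{A.14}$$
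Hence $\sigma_{k+1}-\sigma_k\ge ck^{-1/2}\rho^k$ for some $c>0$ and all $k\ge1$. The event $M_{k+1}\le M_k$ implies
$$\max(|\Gamma_k|,|\Gamma_{k+1}|)\ge b^2(\sigma_{k+1}-\sigma_k)/(2\sigma_\infty).$$
The right side is at most $b^2/2$. For $k\le m_p$ it is at least $c'\rho^{k-m_p}$ with $c'>0$, by the definition of $m_p$. By (A.12),
$$\mathrm P(K_p\le m_p-a)\le2^{-p}+6\sum_{k\le m_p-a}\exp(-c'\rho^{k-m_p}/2).\tag{A.15}$$
The sum tends to zero as $a\to\infty$, uniformly in $p$.

**Step II: The stopping window.** Let $k=k_p$ satisfy $k-m_p\to x\in\mathbb R$ along a subsequence, and fix an integer $a$. By (A.13) and (A.14), the variables
$$\exp\{-b(M_{k-j}/\sigma_\infty-b)\},\qquad0\le j\le a,$$
converge jointly to independent exponential variables with rates $\lambda_j$. By lack of memory,
$$\mathrm P(M_{k-a}<\dots<M_k)\longrightarrow\prod_{j=0}^a\frac{\lambda_j}{\lambda_j+\dots+\lambda_a}.$$
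(For the analogous product under a linear trend, see Park, Neidhart and Krug, 2016.) The product tends to $H(x)$ as $a\to\infty$. With (4.1) and (A.15), we obtain $\mathrm P(K_p\ge k)\to H(x)$.

Monotonicity in $k$ covers $x=\pm\infty$, and a subsequence argument gives the uniform statement. Finally,
$$m_p\log(1/\rho)=\log\log p-\tfrac12\log m_p+\log\kappa,$$
which yields (5.1). ∎

### A.3 Proofs for Section 7

In the first two proofs we condition on $\mathcal F_n$. The graphs are then fixed, with in-degrees at most $\Delta=9^D$.

#### A.3.1 Proof of Lemma 7.1

Write $Y_i=F^{-1}(U_i)$ with independent uniform $U_i$, and let $\mathbb U$ be the empirical distribution function of the $U_i$. Then
$$R_i\wedge R_j=n\,\mathbb U\{F(Y_i\wedge Y_j)\},\qquad\sum_iL_i^2=\sum_{i,j}R_i\wedge R_j.$$
Let $\nu_S$ be the empirical law of the $n$ numbers $F(Y_i\wedge Y_{N_S(i)})$, and let $\bar\nu$ be that of the $n^2$ numbers $F(Y_i\wedge Y_j)$. Put $\mathbb D(t):=\mathbb U(t)-t$. By (3.1),
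$$\frac{\gamma_0Z_S}{\sqrt n}=\int\mathbb U\,d(\nu_S-\bar\nu)=\frac{\gamma_0W_S}{\sqrt n}-\frac1{n^2}\sum_{i,j}h(Y_i,Y_j)+\int\mathbb D\,d(\nu_S-\bar\nu).$$
The average $n^{-2}\sum_{i,j}h(Y_i,Y_j)$ is nonnegative with mean $\gamma_0/n$. It is thus at most $n^{-2/3}$ with probability at least $1-n^{-1/3}$.

For the last term, apply Bernstein's inequality to all intervals with endpoints in $n^{-1}\mathbb Z$ and use monotonicity. With probability at least $1-C/n$,
$$|\mathbb D(t)-\mathbb D(t')|\le C\sqrt{|t-t'|\log n/n}+C\log n/n\qquad\text{for all }t,t'\in[0,1].$$
Partition $[0,1]$ into $\lceil n^{1/3}\rceil$ intervals $I$ of equal length. Each $(\nu_S-\bar\nu)(I)$ has mean $O(1/n)$ and bounded differences $C\Delta/n$. So, with probability at least $1-1/n$, all of them are at most $C^D\sqrt{\log(np)/n}$ in absolute value.

Replacing $\mathbb D$ on each interval by its value at the left endpoint now gives
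$$\Big|\int\mathbb D\,d(\nu_S-\bar\nu)\Big|\le Cn^{-2/3}\sqrt{\log n}+C^Dn^{1/3}\sqrt{\frac{\log n}n}\sqrt{\frac{\log(np)}n}\le C^Dn^{-2/3}\log(np).$$
Multiplying by $\sqrt n/\gamma_0$ finishes the proof. ∎

#### A.3.2 Proof of Lemma 7.2

Orthogonality of the terms in (3.1) gives
$$\mathrm EW_SW_T=\gamma_0^{-2}\{\gamma_1A_n(S,T)+\gamma_2B_n(S,T)\}.$$
This is within $C\eta$ of $\Sigma_{ST}:=\sigma_{|S|}^2\mathbb 1(S=T)$.

We use resampling in the spirit of Chatterjee (2008). For a function $f$ of $Y_1,\dots,Y_n$, let $\nabla_if$ be $f$ minus its value after $Y_i$ is replaced by an independent copy $Y_i'$. Let $V_S$ be $W_S$ with $h$ replaced by $h/2$. If $\mathrm E_i$ integrates out $Y_i$, then $\sum_i(V_S-\mathrm E_iV_S)=W_S$. Therefore, for bounded $f$,
$$\mathrm E(W_Sf)=\tfrac12\sum_i\mathrm E(\nabla_iV_S\,\nabla_if).\tag{A.16}$$

In particular, $\widehat\Sigma_{ST}:=\frac12\sum_i\nabla_iV_S\nabla_iW_T$ has mean $\mathrm EW_SW_T$. Each factor in this sum is bounded by $C\Delta/\sqrt n$, and each $Y_j$ or $Y_j'$ enters at most $2\Delta+3$ summands. Bounded differences give
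$$\mathrm E\max_{S,T}|\widehat\Sigma_{ST}-\Sigma_{ST}|\le C\eta+C^D\sqrt{\ell/n}.$$

Take $G$ independent of everything else, and put $W(t):=\sqrt t\,W+\sqrt{1-t}\,G$. Apply (A.16) to $f=\partial_S\Psi(W(t))$, expand $\nabla_if$ to first order, and integrate by parts in $G$. This gives
$$\frac d{dt}\mathrm E\Psi(W(t))=\frac12\sum_{S,T}\mathrm E\big[(\widehat\Sigma_{ST}-\Sigma_{ST})\,\partial_S\partial_T\Psi(W(t))\big]+\mathrm{Rem}(t),$$
where $|\mathrm{Rem}(t)|\le n(C\Delta/\sqrt n)^3\|\Psi\|_{(3)}$. Integrating over $t\in(0,1)$ proves the lemma. ∎

#### A.3.3 Proof of Lemma 7.3

Let $D=\lceil8\log\log p\rceil$ and fix an integer $a$. Since $8\log(1/\rho)>1$, Theorem 3.2(ii) gives $b^2|1-\sigma_k/\sigma_\infty|\to0$ for $D-a<k\le D$, whatever the value of $r$. By (A.13), these $a$ maxima converge, after a common normalization, to independent standard Gumbel variables. Hence $\limsup_p\mathrm P(K_p\ge D)\le1/a!$. Let $a\to\infty$. ∎
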